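# Pseudomonotone variational inequalities with nonexpansive fixed point constraints: strong convergence in uniformly convex Opial spaces and an obstruction in $L^p[0,1]$, $p\ne2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We seek a common solution of a continuous pseudomonotone variational inequality and the fixed point problem of a nonexpansive mapping, assuming that one exists. We give an inertial method that uses finitely many operator values per iteration. In every uniformly convex Banach space with Opial's property, including $\ell^p$ for $1<p<\infty$, it converges strongly to the common solution nearest to a given point. In Hilbert spaces it also computes the viscosity solution. The method keeps all earlier cuts, and its subproblems may be nonconvex outside Hilbert spaces.

Opial's property cannot be omitted. In $L^p[0,1]$, with $1<p<\infty$ and $p\neq2$, no deterministic or randomized method using finitely many operator values per iteration converges weakly to a common solution with probability at least $3/4$ on every solvable instance. This holds even when the variational inequality only expresses membership in a fixed half-space.

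*2020 Mathematics Subject Classification.* 47H09, 47J20, 47J25, 46B20.

*Key words and phrases.* Variational inequality, nonexpansive mapping, Opial's property, strong convergence, resisting oracle.

## 1. Introduction

Let $E$ be a real Banach space with dual $E^*$, and let $C\subset E$ be nonempty, closed and convex. For $A:C\to E^*$ and $T:C\to E$, put
$$VI(C,A)=\{x\in C:\langle Ax,y-x\rangle\ge0\ \ \forall y\in C\},\qquad F(T)=\{x:Tx=x\}.$$
We consider the problem
$$\text{find } x\in\Omega:=VI(C,A)\cap F(T), \tag{1}$$
where $A$ is pseudomonotone and $T$ is nonexpansive.

In Hilbert spaces, Nadezhkina and Takahashi [13] obtained weak convergence of an extragradient method for (1) when $A$ is monotone and Lipschitz. Hu, Wang, Tan and Wang [8] studied the scheme
$$\begin{cases}
w_n=x_n+\alpha_n(x_n-x_{n-1}),\qquad y_n=P_C(w_n-\tau_nAw_n),\\
d_n=w_n-y_n-\tau_n(Aw_n-Ay_n),\\
z_n=w_n-\gamma(1-\mu)\|w_n-y_n\|^2\|d_n\|^{-2}d_n,\\
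x_{n+1}=\beta_nf(x_n)+\gamma_nx_n+(1-\beta_n-\gamma_n)Tz_n,
\end{cases}\tag{2}$$
with Armijo steps $\tau_n$ and a contraction $f$. Their Theorem 3.5 gives strong convergence to the point $x^*=P_\Omega f(x^*)$. It assumes that $A$ is pseudomonotone, uniformly continuous and sequentially weakly continuous, and its parameter conditions include $\alpha_n\|x_n-x_{n-1}\|=o(\beta_n)$. Variational inequalities with weaker monotonicity or continuity assumptions are treated, for example, in [2, 5, 21, 23].

We ask how far the assumption on the *space* can be relaxed. Outside Hilbert spaces, the usual steps for $A$ decrease a Bregman distance to the solutions, whereas $T$ is controlled only in norm. A common response is to change the class of mappings. One requires $T$ to be relatively nonexpansive [10], or to belong to a related class defined through the duality mapping, as in the recent paper [20]. Nonexpansive mappings need not be relatively nonexpansive (Example 4.1).

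A second approach, due to Xu [22] and to Matsushita and Takahashi [11], retains nonexpansiveness. It projects onto sets built from
$$\overline{\operatorname{co}}\{z\in C:\|z-Tz\|\le t_n\|x_n-Tx_n\|\}. \tag{3}$$
Forming (3), however, involves the values of $T$ on all of $C$, while (2) uses one value per iteration.

In this paper we study whether (1) can be solved from finitely many values per iteration when $\Omega\neq\emptyset$.

- Theorem 3.3 gives a strongly convergent method for continuous pseudomonotone $A$ in every uniformly convex space with Opial's property. Its subproblems involve only previously computed operator values, although they may be nonconvex.
- Theorem 3.7 shows that in $L^p[0,1]$, $p\ne2$, no such method exists, even if only weak convergence is required.
- Corollary 3.8 shows that Opial's property is necessary and sufficient among the spaces $L^p(\nu)$ with $\nu$ $\sigma$-finite, and among the spaces $\ell^p(X)$ with $X$ uniformly convex.

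Throughout, $1<p<\infty$. To our knowledge, both the extension and the obstruction are new.

Several ingredients are known. We use the shrinking projection idea of Takahashi, Takeuchi and Kubota [19], Fukushima's regularized gap function [6], and a line search of the type in [9, 18]. Accumulating the resulting half-spaces follows [2, 5, 23]. The negative result uses a resisting oracle in the sense of Nemirovsky and Yudin [14], together with the phenomenon behind Opial's example in $L^p$ [15].

## 2. Preliminaries

We write $\to$ for norm convergence, $\rightharpoonup$ for weak convergence, $B$ for the closed unit ball, and $d(u,K)$ for the distance from $u$ to $K$.

(a) $T$ is *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ on its domain.

(b) $A$ is *pseudomonotone* on $C$ if, for $x,y\in C$, $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$.

(c) $E$ has *Opial's property* if $x_n\rightharpoonup x$ and $y\ne x$ imply
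$$\liminf_n\|x_n-x\|<\liminf_n\|x_n-y\|.$$

Hilbert spaces, finite-dimensional spaces and $\ell^p$ have Opial's property. The space $L^p[0,1]$ does not when $p\ne2$ [15].

A uniformly convex space is reflexive and strictly convex. It has the *Kadec–Klee property*: $x_n\rightharpoonup x$ and $\limsup\|x_n\|\le\|x\|$ imply $x_n\to x$. In such a space the metric projection $P_C$ is well defined, and the triangle inequality gives
$$\|P_Cy-x\|\le2\|y-x\|\qquad(x\in C,\ y\in E). \tag{4}$$
By strict convexity, $F(T)$ is closed and convex for every nonexpansive $T:C\to E$.

**Lemma 2.1** (Minty's lemma; see [3]). *If $A:C\to E^*$ is continuous and pseudomonotone, then*
$$VI(C,A)=\{x\in C:\langle Ay,x-y\rangle\le0\ \ \forall y\in C\}.$$
*In particular, this set is closed and convex.*

**Lemma 2.2** ([12, Section 2.8]). *In a reflexive space, every point in the weak closure of a bounded set is the weak limit of a sequence from that set.*

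**Lemma 2.3** (Edelstein, Goebel, Lim; see [7]). *Let $\{z_n\}$ be bounded in a uniformly convex Banach space. The function $x\mapsto\limsup_n\|z_n-x\|$ has a unique minimizer, called the asymptotic center. Its minimum value is called the asymptotic radius. Moreover, $\{z_n\}$ has a subsequence all of whose subsequences have the same asymptotic radius.*

The space $\ell^p(X)$ is uniformly convex whenever $X$ is [4]. We also need two standard facts, whose proofs we include.

**Lemma 2.4.** (i) *If $X$ has Opial's property, then so does $\ell^p(X)$.*

(ii) *For $a,b\in\ell^p$, the function $x\mapsto\|a-x\|^p-\|b-x\|^p$ is weakly continuous on bounded sets.*

*Proof.* For $a,b,x\in\ell^p(X)$,
$$\|a-x\|^p-\|b-x\|^p=\sum_k\big(\|a(k)-x(k)\|^p-\|b(k)-x(k)\|^p\big). \tag{5}$$
The absolute value of the $k$th term is at most
$$p\|a(k)-b(k)\|\big(\|a(k)\|+\|b(k)\|+\|x(k)\|\big)^{p-1}.$$
By Hölder's inequality, the series converges uniformly for $x$ in bounded sets. When $X=\mathbb R$, its partial sums are weakly continuous. This proves (ii).

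For (i), let $x_n\rightharpoonup0$ and $y\ne0$. Pass to a subsequence along which $\|x_n-y\|$ tends to its lower limit and along which $\|x_n\|$, $\|x_n(k)\|$ and $\|x_n(k)-y(k)\|$ converge for every $k$. Apply (5) with $a=y$, $b=0$, $x=x_n$. Every term has a nonnegative limit, and this limit is positive when $y(k)\ne0$. Hence $\lim\|x_n-y\|>\lim\|x_n\|$ along the subsequence, which proves (i). $\square$

## 3. Main results

The convergence theorem uses the following assumptions.

**Condition 3.1.** $E$ is a uniformly convex Banach space with Opial's property.

**Condition 3.2.** $C\subset E$ is nonempty, closed and convex, $A:C\to E^*$ is norm continuous and pseudomonotone on $C$, and $T:C\to E$ is nonexpansive.

**Condition 3.3.** $\Omega\ne\emptyset$.

Let $f:C\to E$ be a contraction with constant $\rho\in[0,1)$.

---

**Algorithm 3.1**

**Initialization.** Choose $\lambda>0$, $l,\mu\in(0,1)$, real numbers $\alpha_n$, tolerances $0\le\varepsilon_n\to0$, and $x_0,x_1\in C$. Put $C_0=C$ and $R_0=1$. For $w,v\in C$, write
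$$g(w,v)=\langle Aw,w-v\rangle-\frac1{2\lambda}\|w-v\|^2.$$

**Step 1.** Compute
$$w_n=P_C\big(x_n+\alpha_n(x_n-x_{n-1})\big),\qquad v_n=\operatorname*{argmax}_{v\in C}g(w_n,v),\qquad g_n=g(w_n,v_n).$$
Set $y_n=w_n+\tau_n(v_n-w_n)$, where $\tau_n$ is the largest $\tau\in\{1,l,l^2,\dots\}$ with
$$\langle A(w_n+\tau(v_n-w_n)),w_n-v_n\rangle\ge\mu g_n. \tag{6}$$

**Step 2.** Put
$$C_n=\{x\in C_{n-1}:\ \langle Ay_n,x-y_n\rangle\le0,\ \ \|Tw_n-x\|\le\|w_n-x\|\}.$$

**Step 3.** Put $u_n=f(x_n)$. Let $R_n$ be the least integer satisfying
$$R_n\ge\max\{R_{n-1},\ \|u_n\|+d(u_n,C_n)+1\},$$
and let $K_n$ be the weak closure of $C_n\cap R_nB$. Choose $x_{n+1}\in K_n$ with
$$\|x_{n+1}-u_n\|\le d(u_n,K_n)+\varepsilon_n. \tag{7}$$
Increase $n$ by one and return to Step 1.

---

In a Hilbert space, $C_n$ is the intersection of $C$ with finitely many closed half-spaces. In $\ell^p$, the set $C_n\cap R_nB$ is weakly compact by Lemma 2.4(ii). In both cases, Step 3 can therefore be carried out by taking any point of $C_n$ nearest to $u_n$.

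**Lemma 3.1.** *Under Conditions 3.1–3.3, the algorithm is well defined, $\Omega\subset C_n$, and*
$$d(u_n,K_n)\le d(u_n,C_n)\le d(u_n,\Omega). \tag{8}$$

*Proof.* The function $-g(w,\cdot)$ is continuous, strictly convex and coercive. Hence $v_n$ exists and is unique, and $g_n\ge g(w_n,w_n)=0$.

If $g_n=0$, then $v_n=w_n$ and (6) holds for $\tau=1$. Otherwise
$$\langle Aw_n,w_n-v_n\rangle\ge g_n>\mu g_n,$$
so (6) holds for all small $\tau$ by continuity.

Lemma 2.1 and the nonexpansiveness of $T$ give $\Omega\subset C_n$. Every point of $C_n$ within distance $d(u_n,C_n)+1$ of $u_n$ lies in $R_nB$. Thus $K_n\ne\emptyset$ and (8) holds. Finally, $K_n$ is a weakly compact subset of $C$, so it contains a point nearest to $u_n$. $\square$

**Lemma 3.2.** *Assume Conditions 3.1–3.3. If a subsequence of $\{w_n\}$ converges strongly to $z$, and $\langle Ay_n,z-y_n\rangle\le0$ for every $n$, then $z\in VI(C,A)$.*

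*Proof.* All limits are taken along the subsequence. Let $v$ maximize $g(z,\cdot)$ on $C$, and put $g_*=g(z,v)$.

Since $g_n\ge0$, we have $\|w_n-v_n\|\le2\lambda\|Aw_n\|$, so $\{v_n\}$ is bounded. Also $g(w_n,\cdot)\to g(z,\cdot)$ uniformly on bounded sets. Consequently $g_n\to g_*$ and $g(z,v_n)\to g_*$. Weak upper semicontinuity and uniqueness of the maximizer give $v_n\rightharpoonup v$. The linear part of $g(z,v_n)$ then converges, so $\|z-v_n\|\to\|z-v\|$. By the Kadec–Klee property, $v_n\to v$.

Suppose that $z\notin VI(C,A)$, and choose $x\in C$ with $\langle Az,z-x\rangle>0$. Then $g(z,z+t(x-z))>0$ for small $t>0$, so $g_*>0$. Passing to a further subsequence, let $\tau_n\to\tau$.

If $\tau=0$, then (6) eventually fails at $\tau_n/l$. In the limit,
$$g_*\le\langle Az,z-v\rangle\le\mu g_*,$$
which is impossible.

If $\tau>0$, then $y_n\to y=z+\tau(v-z)$. The hypothesis and (6) give
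$$0\ge\langle Ay,z-y\rangle=\tau\langle Ay,z-v\rangle\ge\tau\mu g_*>0,$$
which is again impossible. $\square$

**Theorem 3.3.** *Assume Conditions 3.1–3.3, and let $\{x_n\}$ be generated by Algorithm 3.1.*

(a) *If $f\equiv u$ is constant and $\alpha_n\|x_n-x_{n-1}\|\to0$, then $x_n\to P_\Omega u$.*

(b) *If $E$ is a Hilbert space, $f$ is any contraction and $\{\alpha_n\}$ is bounded, then $\{x_n\}$ converges strongly to the unique point $x^*=P_\Omega f(x^*)$.*

*Proof.* **Claim 1.** *In both cases, $\{u_n\}$ converges strongly to some $u$, and $w_n-x_n\to0$.*

In case (a), this follows from (4).

In case (b), the sets $C_n$ are closed, convex and decreasing. Let $D=\bigcap_nC_n\supset\Omega$, and let $q$ be the fixed point of the contraction $P_Df$. The points $P_{C_n}f(q)$ lie within $d(f(q),D)$ of $f(q)$, and their weak cluster points lie in $D$. They therefore converge to $P_Df(q)=q$ weakly, and then strongly by the Kadec–Klee property.

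Put $s_n=\|x_n-q\|$ and $\delta_n=d(u_n,C_n)$. Then $\delta_n\le s_n+\|f(q)-q\|$. Since $x_{n+1}\in C_n$, the projection inequality, (7) and (8) give
$$\|x_{n+1}-P_{C_n}u_n\|^2\le\|x_{n+1}-u_n\|^2-\delta_n^2\le2\varepsilon_n\delta_n+\varepsilon_n^2.$$
It follows that
$$s_{n+1}\le\sqrt{\varepsilon_n}(1+\delta_n)+\varepsilon_n+\rho s_n+\|P_{C_n}f(q)-q\|
\le(\rho+\sqrt{\varepsilon_n})s_n+o(1).$$
Hence $x_n\to q$ and $u_n\to u:=f(q)$. Boundedness of $\{\alpha_n\}$ and (4) give $w_n-x_n\to0$.

By Claim 1 and (8), the nondecreasing integers $R_n$ are bounded. So $R_n=R$ for all $n\ge n_0$, and the sets $K_n$ decrease from that index on. Put $K=\bigcap_{n\ge n_0}K_n$.

**Claim 2.** *Every subsequence of $\{x_n\}$ has a further subsequence converging strongly to a point $z\in K$ with $\|z-u\|\le d(u,\Omega)$.*

By boundedness, choose a further subsequence $x_{n_k}\rightharpoonup z$. The sets $K_n$ are weakly closed and eventually decreasing, so $z\in K$. Thus, for large $k$, (7) gives
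$$\|x_{n_k}-u_{n_k-1}\|\le\|z-u_{n_k-1}\|+\varepsilon_{n_k-1}.$$
Therefore $\limsup_k\|x_{n_k}-u\|\le\|z-u\|$, and the Kadec–Klee property yields $x_{n_k}\to z$. The bound on $\|z-u\|$ follows from (7) and (8).

**Claim 3.** *Every such $z$ belongs to $\Omega$.*

By Claim 1, $w_{n_k}\to z$. The linear constraints in Step 2 survive weak closure, so $z$ satisfies all of them. Lemma 3.2 gives $z\in VI(C,A)$.

The constraints involving $T$ need a different argument, because they need not be weakly closed. Consider the bounded set
$$M=\bigcup_{n\ge n_0}(C_n\cap RB)\times\{1/n\}\subset E\times\mathbb R.$$
Its weak closure contains $(z,1/n)$ for every $n\ge n_0$, and hence contains $(z,0)$. By Lemma 2.2, there are indices $m_j\to\infty$ and points $q_j\in C_{m_j}$ with $q_j\rightharpoonup z$.

The function $\varphi(x)=\liminf_j\|x-q_j\|$ is 1-Lipschitz. For fixed $n$, we have $q_j\in C_n$ for all large $j$, and so
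$$\varphi(Tw_n)\le\varphi(w_n).$$
Letting $n=n_k\to\infty$ gives $\varphi(Tz)\le\varphi(z)$. Since $q_j\rightharpoonup z$, Opial's property forces $Tz=z$.

**Claim 4.** *The whole sequence converges to the stated limit.*

The set $\Omega$ is closed and convex, so Claims 2 and 3 give $z=P_\Omega u$. Hence $x_n\to P_\Omega u$. In case (b), this says $q=P_\Omega f(q)$. That equation has only one solution because $P_\Omega f$ is a contraction. $\square$

We next show that Opial's property cannot be removed by choosing a different algorithm. We take $A=0$, so that $\Omega=C\cap F(T)$.

**Definition 3.4.** Fix $E$ and $C$. An *evaluation method* draws a random seed $\omega$, whose law does not depend on $T$. It then generates queries $z_n\in E$ and outputs $x_n\in E$ by rules
$$z_n=\Phi_n(\omega,Tz_1,\dots,Tz_{n-1}),\qquad x_n=\Psi_n(\omega,Tz_1,\dots,Tz_n).$$
The rules are arbitrary, except that $z_n$ and $x_n$ must be measurable in $\omega$ for each nonexpansive $T:E\to E$. The method *solves* $T$ if, on an event of probability at least $3/4$, the sequence $\{x_n\}$ converges weakly to a point of $C\cap F(T)$. That point may depend on $\omega$.

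Deterministic methods are included. So are methods that make any finite, adaptively chosen number of evaluations per iteration: repeat the latest iterate while the next one is being computed, and add dummy queries if needed. Memory and computation are unrestricted.

**Lemma 3.5.** *Let $X$ be a uniformly convex Banach space without Opial's property. There are unit vectors $e_j\in X$ and a functional $s\in X^*$ such that $s(e_j)\ge1$ for all $j$, and*
$$\text{for each }x\in X,\qquad \|x-e_j\|\ge1\ \text{ for all sufficiently large }j. \tag{9}$$

*Proof.* After passing to a subsequence, failure of Opial's property gives $z_j\rightharpoonup0$ and $y\ne0$ with
$$\lim\|z_j-y\|\le\lim\|z_j\|.$$
By Lemma 2.3, we may assume that all subsequences have the same asymptotic radius $r$. Let $c$ be the asymptotic center of $\{z_j\}$. Along any subsequence, $\limsup\|z_j-c\|\le r$, so $c$ is also the unique center of that subsequence. Consequently
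$$\|z_j-c\|\to r,\qquad\liminf_j\|z_j-x\|>r\quad(x\ne c).$$
The choice of $y$ rules out $c=0$. By weak lower semicontinuity, $r\ge\|c\|>0$.

For large $j$, put $e_j=(z_j-c)/\|z_j-c\|$. If $x\ne0$, then
$$\liminf_j\|e_j-x\|=r^{-1}\liminf_j\|z_j-c-rx\|>1.$$
For $x=0$, (9) is immediate. Finally, $e_j\rightharpoonup-c/r\ne0$. Choose $s$ with $s(-c/r)=2$ and discard finitely many terms. $\square$

We use these vectors to create fixed points that earlier queries cannot detect. Let $I=\{0,1\}\times\{1,2,\dots\}$. We call $i=(b,k)\in I$ the $k$th *slot* of *row* $b$. Let $Z$ be the uniformly convex space of pairs $(t,\xi)$, where $t\in\mathbb R$ and $\xi=(\xi_i)_{i\in I}\subset X$, with
$$\|(t,\xi)\|^p=|t|^p+\sum_i\|\xi_i\|^p<\infty.$$
Put $h_0(t)=1-t$ and $h_1(t)=t$. Define $L\in Z^*$ and a closed half-space by
$$L(t,\xi)=\sum_{(b,k)\in I}2^{-k}s(\xi_{b,k}),\qquad C_*=\{z\in Z:L(z)\ge1/3\}.$$

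A *configuration* $\sigma$ declares each slot either closed, or open with an assigned vector $e\in\{e_j\}$. A row is *full* if all its slots are open. For each slot $i=(b,k)$, define $S_i:Z\to Z$ as follows.

*If $i$ is closed*, $S_i$ replaces $\xi_i$ by $0$ and changes nothing else.

*If $i$ is open with vector $e$*, consider the half-plane
$$H_i=\{(t,c)\in\mathbb R^2:c\,s(e)\le2^{-k}h_b(t)\},$$
where $\mathbb R^2$ carries the $\ell^p$ norm. By the Hahn–Banach theorem, there is a nonexpansive affine projection onto its boundary line. Let $Q_i$ equal that projection outside $H_i$ and the identity on $H_i$. Splitting a segment where it crosses the boundary shows that $Q_i$ is nonexpansive. Compute
$$(t',c')=Q_i\big(t,\ \max\{0,1-\|\xi_i-e\|\}\big).$$
The map $S_i$ replaces $(t,\xi_i)$ by $(t',c'e)$ and changes nothing else.

Each $S_i$ is nonexpansive and fixes $0$. Let $N(t,\xi)=(\min\{1,\max\{0,t\}\},\xi)$, and set
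$$T_\sigma=\sum_{(b,k)\in I}2^{-k-1}\,S_{(b,k)}\circ N. \tag{10}$$
The weights sum to one, so $T_\sigma:Z\to Z$ is well defined and nonexpansive. Averaging in this way is a device of Bruck [1].

**Lemma 3.6.** (i) *Suppose that $\sigma'$ is obtained from $\sigma$ by opening a finite or infinite set of closed slots. If $\|\xi_i-e\|\ge1$ for every newly opened slot $i$ with vector $e$, then $T_{\sigma'}(t,\xi)=T_\sigma(t,\xi)$.*

(ii) *If row $b$ is full, then $C_*\cap F(T_\sigma)\ne\emptyset$. If, in addition, row $1-b$ is not full, then every point of this intersection has $t=b$.*

*Proof.* (i) After $N$ is applied, we have $t\in[0,1]$, so $(t,0)\in H_i$. For a newly opened slot, the maximum in the definition of $S_i$ is zero. Thus $S_i$ acts exactly as it did when the slot was closed, and every summand in (10) is unchanged.

(ii) Take $t=b$. In slot $(b,k)$, with vector $e$, put $\xi_{b,k}=2^{-k}e/s(e)$, and put $0$ in every slot of the other row. Since $1-\|ce-e\|=c$ for $0\le c\le1$, this point is fixed by $N$ and by every $S_i$. The value of $L$ there is $\sum_k4^{-k}=1/3$. Hence the intersection is nonempty.

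Now let $z=(t,\xi)$ be any fixed point of $T_\sigma$. Then $\|z\|\le\|Nz\|\le\|z\|$, which forces $t\in[0,1]$. Formula (10) then expresses $z$ as a convex combination, with positive weights, of points $S_iz$ of norm at most $\|z\|$. By strict convexity, $S_iz=z$ for all $i$.

Thus $\xi_i=0$ in closed slots, and $s(\xi_{b',k})\le2^{-k}h_{b'}(t)$ in every open slot $(b',k)$. If row $1-b$ is not full, it follows that
$$L(z)\le\tfrac13h_b(t)+W h_{1-b}(t)\quad\text{for some }W<\tfrac13.$$
Since $h_0(t),h_1(t)\ge0$ and $h_0(t)+h_1(t)=1$, the inequality $L(z)\ge1/3$ forces $h_{1-b}(t)=0$. This means $t=b$. $\square$

**Theorem 3.7.** *Let $X$ be a uniformly convex Banach space without Opial's property. Suppose that $E$ contains a linearly isometric copy of $\ell^p(X)$ which is the range of a linear projection of norm one. Then there is a closed half-space $C\subset E$ such that no evaluation method solves every nonexpansive $T:E\to E$ with $C\cap F(T)\ne\emptyset$.*

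*In particular, this holds for $E=L^p[0,1]$, $p\ne2$.*

*Proof.* A line in $X$ is the range of a norm-one projection. Replacing one summand of $\ell^p(X)$ by a line, we may therefore regard $Z$ as the range of a norm-one projection $\Pi$ on $E$. Take $C=\Pi^{-1}(C_*)$ and consider the nonexpansive maps $T_\sigma\Pi$. They satisfy
$$C\cap F(T_\sigma\Pi)=C_*\cap F(T_\sigma).$$
By the coordinates $t(x)$ and $\xi_i(x)$ of $x\in E$, we mean those of $\Pi x$. Suppose, for a contradiction, that some evaluation method solves every nonexpansive $T$ with $C\cap F(T)\neq\emptyset$.

For each binary sequence $a=(a_1,a_2,\dots)$, we construct configurations $\sigma_0,\sigma_1,\dots$. All slots of $\sigma_0$ are closed. Given $\sigma_{n-1}$, let $i$ be the first closed slot of row $a_n$, and run the method on $T_{\sigma_{n-1}}\Pi$. For each $j$, consider the event
$$\|\xi_i(z_m)-e_j\|<1\quad\text{for some }m\le n.$$
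By (9) and dominated convergence, its probability tends to zero as $j\to\infty$. Choose the least $j$ for which the probability is at most $2^{-n}$, and call that event $\mathcal B_n$. Obtain $\sigma_n$ by opening slot $i$ with $e_j$.

The configuration $\sigma_n$ is not random, and it depends on $a$ only through $a_1,\dots,a_n$. Let $\sigma(a)$ be the limiting configuration. Put $T^a=T_{\sigma(a)}\Pi$, and write $x_n^a$ for the outputs of the method on $T^a$. At least one row of $\sigma(a)$ is full. By Lemma 3.6(ii), the method must solve every $T^a$.

**Claim 1.** *If $a$ and $a'$ have the same first $n$ terms, then*
$$\big|\mathbb P(t(x_n^a)\in U)-\mathbb P(t(x_n^{a'})\in U)\big|\le2^{2-n}$$
*for every interval $U$.*

Fix a seed outside $\bigcup_{m\ge n}\mathcal B_m$. For each $m\ge n$, Lemma 3.6(i) shows that the runs for $\sigma_{m-1}$ and $\sigma_m$ have the same first $m$ queries and answers. Hence the first $n$ queries are common to the runs for $\sigma_{n-1},\sigma_n,\dots$.

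At these queries, the hypothesis of Lemma 3.6(i) holds for every slot opened at a step $m\ge n$. So $T^a$ and $T_{\sigma_{n-1}}\Pi$ give the same first $n$ answers, and the same $n$th output. The excluded event has probability at most $2^{1-n}$. The same argument applies to $a'$, with the same $\sigma_{n-1}$. This proves the claim.

**Claim 2.** *If $a$ is eventually equal to $b$, then*
$$\liminf_n\mathbb P\big(|t(x_n^a)-b|<1/3\big)\ge3/4.$$

Here row $b$ is full and the other row is not. By Lemma 3.6(ii), every solution has $t=b$. Since $t$ is a continuous linear functional, $t(x_n^a)\to b$ with probability at least $3/4$. Fatou's lemma gives the claim.

**Claim 3.** *There is a sequence $a$ for which $\{t(x_n^a)\}$ diverges with probability at least $1/2$.*

Let $b_m\in\{0,1\}$ be the parity of $m$, and put $n_0=0$. Inductively, let $a^m$ agree with $a^{m-1}$ in its first $n_{m-1}$ terms and equal $b_m$ afterwards. Thus $a^1$ is constant. By Claim 2, choose $n_m>n_{m-1}$ such that
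$$\mathbb P\big(|t(x^{a^m}_{n_m})-b_m|<1/3\big)\ge3/4-1/m.$$
Let $a$ be the sequence that agrees with each $a^m$ in its first $n_m$ terms. By Claim 1, the events
$$\mathcal G_m=\{|t(x^a_{n_m})-b_m|<1/3\}$$
satisfy $\liminf_m\mathbb P(\mathcal G_m)\ge3/4$.

By the reverse Fatou inequality, with probability at least $3/4$ the event $\mathcal G_m$ occurs for infinitely many even $m$. The same holds for odd $m$. With probability at least $1/2$, both happen. In that case $t(x_n^a)$ is infinitely often below $1/3$ and infinitely often above $2/3$, which proves the claim.

Claim 3 contradicts the assumption that the method solves $T^a$.

For the last assertion, take $X=L^p[0,1]$. Partitioning $[0,1]$ into countably many intervals identifies $L^p[0,1]$ isometrically with $\ell^p(X)$. $\square$

**Corollary 3.8.** *Let $E=\ell^p(X)$ with $X$ uniformly convex, or let $E=L^p(\nu)$ with $\nu$ $\sigma$-finite. The following are equivalent.*

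(i) *$E$ has Opial's property.*

(ii) *There is a deterministic method, using finitely many values of $A$ and $T$ per iteration, that converges strongly to $P_\Omega u$ for every $u\in E$ and all data satisfying Conditions 3.2 and 3.3.*

(iii) *For every closed half-space $C$, some evaluation method solves every nonexpansive $T:E\to E$ with $C\cap F(T)\ne\emptyset$.*

*For $\ell^p(X)$, these statements hold exactly when $X$ has Opial's property. For $L^p(\nu)$, they hold exactly when $p=2$ or $\nu$ is purely atomic.*

*Proof.* Theorem 3.3(a), with $\alpha_n=0$ and a fixed selection rule in (7), gives (i)$\Rightarrow$(ii). Taking $A=0$ gives (ii)$\Rightarrow$(iii).

If $X$ has Opial's property, then $\ell^p(X)$ satisfies (i) by Lemma 2.4. Otherwise (iii) fails by Theorem 3.7.

If $p=2$ or $\nu$ is purely atomic, then $L^p(\nu)$ is a Hilbert space, is finite-dimensional, or is isometric to $\ell^p$. So (i) holds. In the remaining case, there is an atomless measurable set of finite positive measure. After normalization, it admits a measure-preserving map to $[0,1]$. Restriction to that set, followed by conditional expectation with respect to this map, is a norm-one projection onto an isometric copy of $L^p[0,1]$. By Theorem 3.7, (iii) fails. $\square$

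**Remark 3.9.** Compared with [8, Theorem 3.5], Theorem 3.3 solves problem (1) under weaker assumptions.

(i) The Hilbert space is replaced by any uniformly convex space with Opial's property. Within the two families of Corollary 3.8, no further extension is possible.

(ii) The operator $A$ need only be continuous and pseudomonotone on $C$. Uniform continuity and sequential weak continuity are not used.

(iii) In Hilbert spaces, the same viscosity solution is obtained for every bounded inertial sequence.

Items (ii) and (iii) come from retaining all cuts, which is a known technique and makes an iteration more expensive than one of (2). The main contribution is (i). Outside Hilbert spaces, we prove convergence only for constant $f$, and we make no claim that Step 3 can be solved efficiently.

**Remark 3.10.** In $L^p[0,1]$, each of the two problems in Theorem 3.7 is solvable separately. A point of the half-space is known in advance, and Halpern's iteration converges strongly to a fixed point of $T$ [16, 17]. The obstruction concerns their intersection. It also shows that, for problem (1) in this space, access to sets such as (3) cannot be replaced by finitely many evaluations per iteration. The theorem does not exclude small residuals, or convergence under an additional constraint qualification.

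## 4. Examples

The following examples are exact computations.

**Example 4.1.** Scheme (2), read with the metric projection of a Banach space, can fail even in dimension two. Give $\mathbb R^2$ the $\ell^3$ norm, and put
$$A=0,\qquad C=\mathbb R(16,1),\qquad T(\xi_1,\xi_2)=\frac{4\xi_1+\xi_2}{9}\,(2,1).$$
Since $\|(4,1)\|_{3/2}\|(2,1)\|_3=9$, the map $T$ is a norm-one projection onto $\mathbb R(2,1)$. Hence $\Omega=\{0\}$.

The residual $r=w-P_Cw$ satisfies $16r_1|r_1|+r_2|r_2|=0$. It is therefore a multiple of $(1,-4)$, which $T$ annihilates. Thus $Tz_n=Tw_n$ in (2). With $x_0=x_1=(2,1)$ and $f\equiv(2,1)$, that recursion stays at $(2,1)\notin\Omega$. Algorithm 3.1, started in $C$ with the same $f$ and $\alpha_n=0$, converges to $0$.

This $T$ is not relatively nonexpansive. That property would require
$$\|Tx\|^2-2\langle JTx,q\rangle\le\|x\|^2-2\langle Jx,q\rangle\qquad(q\in F(T)),$$
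where $J$ is the normalized duality mapping. For $x=(1,-4)$, we have $Tx=0$, and $Jx$ is a positive multiple of $(1,-16)$. The inequality fails for $q=-m(2,1)$ when $m$ is large.

**Example 4.2.** For $X=L^p[0,1]$, $p\ne2$, the vectors of Lemma 3.5 can be written explicitly, following Opial [15]. Let $\phi$ be 1-periodic, equal to $\kappa2^{1/(p-1)}$ on $[0,1/3)$ and to $-\kappa$ on $[1/3,1)$, where $\kappa>0$ is chosen so that $\|\phi\|_p=1$. Then
$$\int_0^1|\phi|^{p-2}\phi=0,\qquad\int_0^1\phi=\frac\kappa3\big(2^{1/(p-1)}-2\big)\ne0.$$
By the first identity, the strictly convex function $c\mapsto\int_0^1|c-\phi|^p$ has its minimum, equal to $1$, at $c=0$. For $e_j(t)=\phi(jt)$ and $x\ne0$, periodic averaging gives
$$\|x-e_j\|_p^p\longrightarrow\int_0^1\!\!\int_0^1|x(t)-\phi(\theta)|^p\,d\theta\,dt>1.$$
The functional $s(x)=\int_0^1x\big/\int_0^1\phi$ satisfies $s(e_j)=1$. At $p=2$ the denominator vanishes and the construction breaks down, as Theorem 3.3 requires.
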